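\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Sst}{S_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{From single units to bumps:\\ capacity at every excitation width\\ in working-memory networks with uniform inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{PS2026} joined on-centre off-surround networks and bump attractors in one family of ring networks, indexed by the width $\sigma$ of Gaussian excitation. For uniform inhibition of strength $\beta$ they found the capacity over all stable states, but only at $\sigma=0$. We extend their capacity theorem to every width, keeping uniform inhibition and no input, on sufficiently large rings. For an explicit range of narrow widths their formula survives, with the self-weight in place of the total excitation and an explicit error that vanishes at $\sigma=0$. At every width the capacity has order $1/[\beta(1+\sigma)\ln(2+\sigma)]$, up to one item. As $\sigma\to\infty$, the threshold for holding $S\ge2$ items is $\beta S\sigma\ln\sigma=\gamma+o(1)$, uniformly in $S$, where $\gamma$ is given explicitly by the root of a scalar equation. The logarithm appears because an item that shares the network with another must occupy at least a constant times $\sigma\ln\sigma$ units. The upper bounds assume nothing about the shape, symmetry or spacing of the items.
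\end{abstract}

\section{Introduction}\label{sec:intro}

People can keep only a small number of visual items in mind at once \citep{LuckVogel1997}. Recurrent network models attribute this limit to a competition: excitation sustains each item, and the inhibition that the items generate together eventually overwhelms it. A basic question about such a model is how many items its stable states can contain.

Two kinds of model are in common use. In on-centre off-surround (OCOS) networks an item is one self-exciting unit \citep{Grossberg1973,CohenGrossberg1983}. In bump attractors it is a group of units that excite one another \citep{Amari1977}. \citet{PS2026} interpolated between them by varying the width $\sigma$ of excitation while fixing its total strength $\alpha$. Their main exact result (their Theorem~2 with their Proposition~2) concerns $\sigma=0$, uniform inhibition $\beta$ and leak $\lambda$. It says that a stable state with $S\ge2$ items exists precisely when
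\begin{equation}\label{eq:Sst}
S<\Sst(\alpha),\qquad \Sst(a)=1+\frac{a-\sqrt{\lambda(a+\beta)}}{\beta}.
\end{equation}
At positive widths they measured capacity by simulation, using equally spaced cues and distance-dependent inhibition. They list the absence of closed forms there as a limitation.

Other studies of bump capacity use spiking simulations and mean-field reductions \citep{Edin2009,Wei2012}, or periodic solutions of a neural field with a step activation \citep{Krishnan2018}. A separate literature shows that a lattice can pin the boundary between two phases \citep{Keener1987,Fath1998,BatesChmaj1999,CarpioBonilla2003}. It includes work on patterns with several boundaries in the discrete Allen--Cahn equation \citep{GrantVanVleck1995,DAC2026} and on the spectra of localised lattice states \citep{Ruan2026}. We know of no earlier result that gives matching bounds on the number of items, over all stable states, as a function of excitation width.

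We make three contributions, all for uniform inhibition without input and for rings that are large enough in the sense of Theorem~\ref{thm:main}.
\begin{enumerate}[leftmargin=*]
\item \textbf{An extension of the closed form to narrow excitation} (Theorem~\ref{thm:main}a). It contains \eqref{eq:Sst} as the case $\sigma=0$.
\item \textbf{The order of the capacity at every width} (Theorem~\ref{thm:main}b), with constants that depend only on $\alpha$ and $\lambda$.
\item \textbf{A sharp law for wide excitation} (Theorem~\ref{thm:main}c). The upper and lower bounds have the same explicit constant. We also determine the height and the least possible width of the items (Propositions~\ref{prop:shape} and~\ref{prop:exist}).
\end{enumerate}

In short, capacity falls faster than the inverse of the excitation width, by exactly a logarithmic factor.

\section{Model}\label{sec:model}

\subsection{The additive network}
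We use the network of \citet{PS2026} with uniform inhibition and with no input, tonic inhibition or noise. There are $N$ units on a ring, at distances $d_{ij}=\min(|i-j|,N-|i-j|)$, and
\begin{equation}\label{eq:model}
\dot x_i=-\lambda x_i+\sum_jE_{ij}F(x_j)-\beta\sum_{j\ne i}F(x_j),\qquad F(x)=\frac{x_+}{1+x_+},
\end{equation}
where $x_+=\max(x,0)$, $\beta>0$ and $\alpha>\lambda>0$. The excitation is
\[
E_{ij}=e_{d_{ij}},\qquad e_d=e_0\exp(-d^2/2\sigma^2),\qquad \sum_jE_{ij}=\alpha .
\]
At $\sigma=0$ this means $E_{ij}=\alpha\delta_{ij}$. We write $y_i=F(x_i)$ for the outputs, $Y=\sum_iy_i$ for their sum, and $\A=\{i:x_i>0\}$ for the active set.

\subsection{Items, stability and capacity}
For $\sigma>0$ an \emph{item} is a maximal run of consecutive active units. For $\sigma=0$ it is a single active unit. An \emph{edge} is a pair of adjacent units of which exactly one is active.

An equilibrium is \emph{stable} if no $x_i$ is zero and the matrix
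\[
H_{ij}=\lambda(1+x_i)^2\delta_{ij}-E_{ij}+\beta(1-\delta_{ij}),\qquad i,j\in\A,
\]
is positive definite. When no $x_i$ is zero, $H\succ0$ is equivalent to strict linear stability \citep[Theorem~1]{PS2026}. The \emph{capacity} $\Cp$ is the largest number of items in a stable equilibrium, or $0$ if there is no such equilibrium.

\section{Theory along the family}\label{sec:theory}

We state the main theorem first, followed by the three propositions on which it rests. Appendix~\ref{app:proofs} contains all the proofs.

\subsection{Multi-item states and capacity}
Let $x_*$ be the unique positive solution of
\begin{equation}\label{eq:xstar}
\lambda\big[x-\ln(1+x)\big]=\tfrac12\alpha F(x)^2 .
\end{equation}
This is the equal-area condition for a standing front \citep[cf.][]{ErmentroutMcLeod1993}. It determines four positive constants:
\begin{equation}\label{eq:const}
y_*=F(x_*),\qquad h_*=\alpha y_*-\lambda x_*,\qquad
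\mu=\sqrt{2\ln\frac{\lambda(1+x_*)^2}{\alpha}},\qquad
\gamma=\frac{\mu h_*}{y_*}.
\end{equation}

\begin{theorem}[Capacity at every width]\label{thm:main}
Fix $\alpha>\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Narrow excitation.} Suppose $e_1<e_0-\sqrt{\lambda e_0}$, and let $\tau=\sum_{j:\,d_{ij}\ge2}E_{ij}$. Every stable state with $S\ge2$ items satisfies
\[
S<\Sst(e_0)+\frac{2\tau}{\beta\,(1-\sqrt{\lambda/e_0})}.
\]
Conversely, if $S\ge2$ and $e_1/\beta<S<\Sst(e_0)$ for the limiting weights as $N\to\infty$, then every sufficiently large ring has a stable state with $S$ items.
\item \emph{All widths.} Let $\Lambda=(1+\sigma)\ln(2+\sigma)$. There are constants $k_1,k_2,K>0$ such that, for all $\sigma\ge0$, $\beta>0$ and $N\ge K\max(\Lambda,1/\beta)$,
\[
\Big\lfloor\frac{k_1}{\beta\Lambda}\Big\rfloor\le\Cp\le\max\Big(1,\frac{k_2}{\beta\Lambda}\Big).
\]
\item \emph{Wide excitation.} For every $\delta\in(0,\gamma)$ there is a $\sigma_0$ such that, for all $\sigma\ge\sigma_0$, $\beta>0$ and $N\ge\sigma\ln\sigma$,
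\[
\Cp\le\max\Big(1,\frac{\gamma+\delta}{\beta\sigma\ln\sigma}\Big).
\]
If also $N\ge\alpha/\beta$, then
\[
\Cp\ge\Big\lfloor\frac{\gamma-\delta}{\beta\sigma\ln\sigma}\Big\rfloor
\quad\text{whenever the right side is at least }2.
\]
\end{enumerate}
\end{theorem}

At $\sigma=0$ we have $e_0=\alpha$ and $e_1=\tau=0$, so (a) returns \eqref{eq:Sst}. Since $\tau=O(e^{-2/\sigma^2})$, it can also fix the capacity exactly at a positive width. For example, take $\alpha=4$, $\lambda=1$, $\beta=0.1$ and a large ring. At $\sigma=0.5$ we have $e_0\approx3.146$, $e_1\approx0.426$ and $\tau\approx0.0021$. The two thresholds in (a) are about $14.45$ and $14.54$, so the capacity is exactly $14$, compared with $20$ at $\sigma=0$.

Part (c) holds uniformly in $\beta$, so it covers small loads as well as large ones. Suppose $S\ge2$, the rings satisfy its two size conditions, and $\beta\sigma\ln\sigma$ tends to a limit strictly between $\gamma/(S+1)$ and $\gamma/S$ as $\sigma\to\infty$. Then the capacity is eventually exactly $S$. For $\alpha=4$ and $\lambda=1$ the constants are $x_*\approx1.97$, $\mu\approx1.26$ and $\gamma\approx1.30$.

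\subsection{The lattice holds an item at every width}
Uniform inhibition responds only to total output, so it cannot oppose a transfer of activity from one item to another. To store many items, a network needs patterns that are stable even when the inhibition is frozen. Such patterns always exist.

\begin{proposition}[Pinned patterns]\label{prop:pin}
Let $\sigma\ge0$ and replace the ring by $\mathbb Z$. There are a finite nonempty set $\A$ and numbers $0<h_0<h_1$ with the following property. For each $h\in(h_0,h_1)$, the equation $\lambda x=EF(x)-h$ has a solution with active set $\A$ such that
\[
\diag\big(\lambda(1+x_i)^2\big)-E_{\A\A}\succ0,\qquad (Ey)_i\le h_0\quad(i\notin\A).
\]
Its active outputs decrease strictly with $h$.
\end{proposition}

\subsection{How wide a stored item must be}
At $\sigma=0$, stability forces all active units to have the same activation \citep[Proposition~2]{PS2026}. For wide excitation it fixes the height of the items, whatever the load, and bounds their width from below. Only $H\succeq0$ is needed, so degenerate equilibria are covered as well.

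\begin{proposition}[Height and width of items]\label{prop:shape}
Let $\delta>0$ and let $\sigma$ be sufficiently large in terms of $\alpha$, $\lambda$ and $\delta$. For all $\beta>0$ and $N\ge\sigma\ln\sigma$, every equilibrium with $H\succeq0$ and at least two items has these properties:
\begin{enumerate}[label=(\alph*)]
\item $|\beta Y-h_*|\le\delta$;
\item the mean output over each item is within $\delta$ of $y_*$;
\item each item contains at least $(1-\delta)\,\sigma\ln\sigma/\mu$ units.
\end{enumerate}
\end{proposition}

An informal balance explains (c). The two edges of an item of $n$ units attract each other with a strength of order $e^{-\mu n/\sigma}$, as transition layers do in other bistable media \citep{CarrPego1989}. Because $F$ has a corner at threshold, the lattice gives an edge a stiffness of order $1/\sigma$. The stiffness prevails only when $n$ exceeds about $\sigma\ln\sigma/\mu$.

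The proof adapts two classical devices. One is to test the energy with the derivative of the profile, as in instability proofs for continuous phase-transition models \citep{CGS1984,ChmajRen2002}. The other is the positivity of the second compound of the Gaussian kernel \citep{Karlin1968}.

\subsection{States that attain the bound}

\begin{proposition}[Wide multi-item states]\label{prop:exist}
Let $0<b_1<b_2<\gamma$ and let $\sigma$ be sufficiently large in terms of $\alpha$, $\lambda$, $b_1$ and $b_2$. Suppose $S\ge2$, $b_1\le\beta S\sigma\ln\sigma\le b_2$ and $N\ge\alpha/\beta$. Then there is a stable state with exactly $S$ items, whose widths differ by at most one unit.
\end{proposition}

We sample a continuous bump on the lattice and compute the leading sampling error. This error produces a restoring force when the profile crosses threshold nearer to the first inactive unit than to the last active one. Mixing two consecutive widths allows every edge to be placed in that range while the total output takes the required value. The state is then trapped between sub- and supersolutions, a method used for lattice pinning by \citet{Keener1987}.

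\section{Discussion}\label{sec:discussion}

\subsection{The cost of width}
One might expect an item to occupy about $\sigma$ units, and hence expect that dividing $\beta$ by $\sigma$ would preserve capacity. Theorem~\ref{thm:main}(c) shows otherwise. If $\beta\sigma$ is held fixed, as in the usual neural-field scaling, a ring with $N\ge\sigma\ln\sigma$ eventually holds at most one item. To retain $S\ge2$ items, $\beta$ must be at most $(\gamma+o(1))/(S\sigma\ln\sigma)$, and this value is sharp.

\citet{PS2026} observed in simulations that wide items remain locked to the lattice. Under uniform inhibition, locking is also what allows wide items to coexist, and its strength determines the logarithm in the capacity.

\subsection{Limitations}
Like the theorem they extend, our results assume uniform inhibition. They do not give the capacities in the simulations of \citet{PS2026}, where inhibition depends on distance. Between the ranges of (a) and (c), the capacity is determined only up to constant factors. The constants $k_1$, $k_2$, $K$ and $\sigma_0$ come from compactness arguments, and we make no claim about the accuracy of (c) at a width of a few units. Finally, we count the items in stable states and do not ask which cues reach those states.

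\subsection{Conclusion}
Under uniform inhibition, capacity over all stable states can be analysed along the whole family. It follows the OCOS formula while excitation is narrow, and its multi-item threshold approaches $\gamma/(\beta\sigma\ln\sigma)$ when excitation is wide.

\appendix
\section{Proofs}\label{app:proofs}

Rescaling time, $\alpha$ and $\beta$, we take $\lambda=1$. The letters $c,C$ denote positive constants that do not depend on $\sigma$, $\beta$, $N$ or the state. We write $\eps=1/\sigma$, and $\phi$ is the standard normal density.

Equation \eqref{eq:xstar} says that $\int_0^xF=\frac\alpha2F(x)^2$. The difference of the two sides vanishes at $0$ and tends to infinity, and its derivative $F(1-\alpha F')$ changes sign once, from negative to positive. Hence $x_*$ is unique and
\[
\alpha F'(x_*)=e^{-\mu^2/2}<1 .
\]
Concavity gives $\int_0^xF>xF(x)/2$, so $h_*>0$.

For $0\le\beta<1$ put
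\[
g(y)=\frac{y}{1-y}-\beta y,\qquad R_i(y)=(Ey)_i-g(y_i),\qquad H^0=\diag\big(g'(y_i)\big)-E_{\A\A}.
\]
The function $g$ is increasing and strictly convex on $[0,1)$. Let $f$ be its inverse, extended by zero to negative arguments. It is smooth and concave on $[0,\infty)$, where it differs from $F$ by $O(\beta)$, as does its derivative from $F'$. With $z_i=x_i-\beta y_i$, the equilibrium equations and the Hessian are
\begin{equation}\label{eq:z}
z=Ey-h,\qquad y=f(z),\qquad h=\beta Y,\qquad H=H^0+\beta\mathbf 1\mathbf 1^\top .
\end{equation}
A unit is active exactly when $z_i>0$.

We use one standard fact \citep[Chapter~6]{BermanPlemmons1994}. A finite symmetric matrix with nonpositive off-diagonal entries is positive definite if and only if it maps some nonnegative vector to a strictly positive one. Its inverse is then entrywise nonnegative.

\subsection*{Theorem~\ref{thm:main}(a)}
The hypothesis implies $e_0>1$. Put $\hat e=e_0+\beta$, so that $\beta\Sst(e_0)=\hat e-\sqrt{\hat e}$. Choose one unit from each item and label these units $k=1,\dots,S$. Let $u_k=1+x_k$, with $u_1$ the smallest, and let $Y_k$ be the total output of item $k$.

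Since $H_{kk}=u_k^2-e_0>0$, we have $Y_k>y_{\min}:=1-e_0^{-1/2}$. For $k\ne l$ we have $H_{kl}\ge\beta-\tau$. The Cauchy--Schwarz inequality and $H\succ0$ therefore give
\[
u_ku_l\ge e_0+\sqrt{H_{kk}H_{ll}}>s^2,\qquad s:=\sqrt{e_0+(\beta-\tau)_+}.
\]
Let $\Delta=(s-u_1)_+\le s-\sqrt{e_0}$. Then $u_1\ge s-\Delta$, and $u_k>s+\Delta$ for $k\ge2$. Moreover
\[
\hat e-s-\Delta\ge\hat e-2\sqrt{\hat e}+\sqrt{e_0}\ge e_0-\sqrt{e_0}>e_1 .
\]
So the numbers $m_k=\max(\hat e-u_k,e_1)$ satisfy $m_1\le\hat e-s+\Delta$ and $m_k<\hat e-s-\Delta$ for $k\ge2$. Their mean is less than $\hat e-s$.

Using $x_k=u_ky_k$, the equilibrium equation of unit $k$ gives
\[
\beta Y\le(\hat e-u_k)y_k+e_1(Y_k-y_k)+\tau\le m_kY_k+\tau .
\]
Divide by $Y_k$, average over $k$, and use $\sum_kY/Y_k\ge S^2$. This yields $\beta S<\hat e-s+\tau/y_{\min}$. As $\sqrt{\hat e}-s\le\tau/2$, the upper bound follows.

For the converse, take $S$ units at mutual distances at least $\lfloor N/S\rfloor$ and set all other outputs to zero. As $N\to\infty$, the excitation between the chosen units vanishes. The limiting equations have the solution $1+x_k=u:=\hat e-\beta S>\sqrt{\hat e}$, with $H=(u^2-\hat e)I+\beta\mathbf 1\mathbf 1^\top\succ0$. By the implicit function theorem this solution persists for large $N$. Every other unit receives net input at most $(e_1-\beta S)(1-1/u)+o(1)<0$. \qed

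\subsection*{A comparison lemma}

\begin{lemma}\label{lem:trap}
Let $0<\beta<1$ and $h^-<h^+$. Let $y^0,y^1,y^2,y^3\in[0,1)^N$ all have support $\A$, with $y^0\le y^1$ and $y^0\le y^3$. Suppose that
\begin{gather*}
R(y^0)>h^+,\quad R(y^1)\le h^+,\quad R(y^2)\ge h^-\quad\text{on }\A,\qquad R(y^3)<h^-\quad\text{everywhere},\\
\beta\sum_iy^1_i\le h^+,\qquad \beta\sum_iy^2_i\ge h^- .
\end{gather*}
Then \eqref{eq:model} has a stable equilibrium with active set $\A$.
\end{lemma}

\begin{proof}
For $h\in[h^-,h^+]$, iterate the monotone map $y\mapsto f(Ey-h)$ from $y^0$. The iterates increase and stay below $y^3$. Their limit $y(h)$ has support $\A$, with $R=h$ on $\A$ and $Ey<h$ off $\A$. For $h=h^+$ they also stay below $y^1$.

Let $H^0$ be evaluated at $y(h)$. For any $y'$ with support $\A$, convexity of $g$ gives
\[
H^0\big(y(h)-y'\big)\ge R(y')-h\quad\text{on }\A .
\]
Taking $y'=y^0$ shows that $H^0\succ0$ and $(H^0)^{-1}\ge0$. Hence $y(h)\ge y'$ whenever $R(y')\ge h$ on $\A$. In particular $y(h^-)\ge y^2$.

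The same comparison shows that $R=h$ has only one solution on $\A$ with $H^0\succ0$. By the implicit function theorem, $y(h)$ is therefore continuous in $h$. The function $\beta\sum_iy_i(h)-h$ is nonnegative at $h^-$ and nonpositive at $h^+$. At one of its zeros \eqref{eq:z} holds, no unit is at threshold, and $H\succeq H^0\succ0$.
\end{proof}

\subsection*{Proposition~\ref{prop:pin}}
Here $g$, $R$ and $H^0$ are taken with $\beta=0$. It suffices to find $h_0>0$ and a nonzero $y$ with finite support $\A$ such that
\begin{equation}\label{eq:goal}
R(y)=h_0\ \text{on }\A,\qquad R(y)\le h_0\ \text{off }\A,\qquad H^0\succ0 .
\end{equation}
Indeed, the solution on $\A$ then continues to $h$ slightly above $h_0$, with $dy/dh=-(H^0)^{-1}\mathbf 1<0$. For $\sigma=0$, take one unit with output $y_*$ and $h_0=h_*$.

Now fix $\sigma>0$. For sequences with values in $[0,1)$ define
\[
\mathcal F(y)=\sum_iP(y_i)+\frac14\sum_{i,j}E_{ij}(y_i-y_j)^2,\qquad P(y)=\int_0^y\big(g(s)+h_*-\alpha s\big)\,ds .
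\]
Then $\partial_i\mathcal F=h_*-R_i$. The function $P'$ is convex, with $P'(0)>0$, $P'(y_*)=0$ and $P''(y_*)>0$, and \eqref{eq:xstar} gives $P(y_*)=0$. So $P$ is positive except at $0$ and $y_*$, and truncating a sequence at $y_*$ does not increase $\mathcal F$.

\emph{Step 1: a minimising front.} Minimise $\mathcal F$ over sequences with limits $0$ at $-\infty$ and $y_*$ at $+\infty$. Take a minimising sequence with values in $[0,y_*]$. Each passage between $\{y_i<y_*/2\}$ and its complement costs a fixed positive amount, so the number of passages is bounded. It is also odd.

Along a subsequence the passages form clusters of bounded size whose mutual distances diverge. Centre on a cluster with an odd number of passages and take a pointwise limit. By Fatou's lemma its energy is at most the infimum. Its two tails lie on opposite sides of $y_*/2$ and $\sum_iP(y_i)<\infty$, so after a possible reflection it has the required limits. It is thus a minimiser $y$. On its support $\A$ we have $R(y)=h_*$. Since $(Ey)_i\to0$ as $i\to-\infty$, the set $\A$ is bounded below, and $\inf_\A y>0$.

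\emph{Step 2: minimisers are nondegenerate.} Minimality gives $H^0\succeq0$ on $\ell^2(\A)$. Suppose $H^0\psi=0$ with $\psi\ne0$. The off-diagonal entries are nonpositive, so the quadratic form also vanishes at $|\psi|$. For small $t>0$,
\[
\mathcal F(y-t|\psi|)-\mathcal F(y)=-\frac{t^3}{6}\sum_ig''(y_i)|\psi_i|^3+O(t^4)<0,
\]
a contradiction. Since $H^0$ is a compact perturbation of $g'(y_*)I-E_{\A\A}$ and $g'(y_*)>\alpha$, it is invertible.

\emph{Step 3: a finite subsolution.} We have $(H^0\mathbf 1)_i\to g'(y_*)-\alpha>0$ as $i\to\infty$. For a suitable finitely supported $r$, the bounded vector $v=\mathbf 1+(H^0)^{-1}r$ on $\A$ therefore satisfies $\inf_\A H^0v>0$. For small $t>0$, the sequence $\tilde y=y-tv$ has support $\A$ and $R(\tilde y)=h_*+tH^0v+O(t^2)\ge h_*+3\kappa$ there, for some $\kappa>0$.

Put $\underline y_i=\tilde y_{n-|i|}$. This sequence is even and has finite support. For $i\ge0$,
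\[
\big|R_i(\underline y)-R_{n-i}(\tilde y)\big|\le\sum_{d\ge1}e_d\,|\tilde y_{n-d}-\tilde y_{n+d}| .
\]
The right side tends to $0$ as $n\to\infty$, because $\tilde y$ has a limit at $+\infty$. For large $n$ we thus have $R(\underline y)\ge h_*+2\kappa$ on the support of $\underline y$. Evaluating this at the maximum of $\underline y$ shows that $\underline y\le y_*$.

\emph{Step 4: a finite minimiser.} Let $h_0=h_*+\kappa$, and minimise $\mathcal F(y)+\kappa\sum_iy_i$ over $y\ge\underline y$. Truncation and Fatou's lemma give a minimiser $y\in\ell^1$. It satisfies $R_i(y)\le h_0$ everywhere, with equality where $y_i>\underline y_i$. If $y_i=\underline y_i>0$, then $R_i(y)\ge R_i(\underline y)>h_0$, which is impossible. So the constraint is slack on the support of $y$, and $R=h_0$ there. The support is finite because $(Ey)_i\to0$. The argument of Step~2 gives $H^0\succ0$, which proves \eqref{eq:goal}. \qed

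\subsection*{Theorem~\ref{thm:main}(b) for bounded widths}
Fix any $\sigma_1$ and let $\sigma\le\sigma_1$. Each active unit has $\beta Y<(Ey)_i+\beta y_i$. Summing over $\A$ gives $|\A|<1+\alpha/\beta$, and hence $\Cp\le\max(1,2\alpha/\beta)$.

For the lower bound, fix $\bar\sigma\in[0,\sigma_1]$. In the interval of Proposition~\ref{prop:pin} choose levels
\[
h^{(0)}>h^+>h^{(1)}>h^{(2)}>h^->h^{(3)},
\]
and let $m_j$ be the total output of the pattern at level $h^{(j)}$. Then $m_1<m_2$. Form $y^j$ by placing $S=\lfloor h^+/(\beta m_1)\rfloor$ copies of that pattern on the ring, at the same positions for each $j$, with gaps of at least $D$ units. They fit if $N\ge K/\beta$ with $K$ large enough.

Suppose $D$ and $N$ are large and $\beta$ and $|\sigma-\bar\sigma|$ are small. Then $R(y^j)$ is uniformly close to its value for the nearest copy alone on $\mathbb Z$, because the kernel depends continuously on $\sigma$ in $\ell^1$. So the conditions on $R$ in Lemma~\ref{lem:trap} hold. For small $\beta$ we also have $\beta Sm_1\le h^+$ and $\beta Sm_2\ge h^-$. The lemma gives $\Cp\ge S$.

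Finitely many such neighbourhoods cover $[0,\sigma_1]$. So $\beta\Cp$ is bounded below by a positive constant for all small $\beta$, uniformly in $\sigma\le\sigma_1$. For the remaining $\beta$, the claimed lower bound is zero once $k_1$ is small. \qed

\subsection*{Proposition~\ref{prop:shape}}
Take any sequence of such equilibria with $\sigma\to\infty$. We prove the three statements with $o(1)$ in place of $\delta$, uniformly over the items. By \eqref{eq:z},
\begin{equation}\label{eq:Q}
Q(w):=w^\top H^0w\ge0\qquad\text{for every $w$ supported on $\A$ with }\textstyle\sum_jw_j=0 .
\end{equation}
An active unit has $x_i>y_i$, whereas $e_0\to0$. Some off-diagonal weight must therefore be positive, so $\beta<e_1=O(\eps)$. In particular $f$ is defined. Also $0<h<\alpha$.

\emph{Step 1: a Harnack inequality.} Let $b\ge0$ be a vector, $G=Eb$ and $\theta\ge0$. Suppose $b_j\ge cG_j$ whenever $G_j\ge\theta$. We claim that $\hat G=\max(G,\theta)$ satisfies
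\begin{equation}\label{eq:harnack}
\hat G_i\le C^{1+\eps d_{ij}}\,\hat G_j .
\end{equation}
For $0\le k\le\sigma$ and any unit $m$, one of the units $i\pm k$ lies within distance $\max(d_{im},k)$ of $m$. Hence $G_{i+k}+G_{i-k}\ge e^{-1/2}G_i$. So at least $\sigma$ units within distance $\sigma$ of $i$ have $G\ge G_i/4$.

Let $d_{ij}\le\sigma$. If $G_i\ge4\theta$, each of these units contributes at least $c\eps G_i$ to $G_j$. If $G_i<4\theta$, then $\hat G_i\le4\hat G_j$. Iterating gives \eqref{eq:harnack}.

\emph{Step 2: limit profiles.} Step~1 applies to $b=y$, $G=z+h$ and $\theta=2h$. It implies that $z/h$ is bounded. To see this, suppose $\max z/h\to\infty$ along a subsequence, so that $h\to0$. Choose $M\to\infty$ with $M\le\max z/h$ and $M^2h\to0$. Since $\hat G=2h$ at inactive units, \eqref{eq:harnack} gives a unit where $\hat G$ is comparable to $Mh$. Around it, $2h<G<M^2h$ on a stretch whose length divided by $\sigma$ diverges. These units are active and have $g'(y_j)=1+o(1)$. An odd test function supported there and varying slowly on the scale $\sigma$ has $Q(w)/\sum w_j^2$ close to $1-\alpha<0$, contradicting \eqref{eq:Q}.

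Since $N\ge\sigma\ln\sigma$, the $k$th differences of the kernel have $\ell^1$ norm $O(\eps^k)$ for $k\le3$. So the $k$th differences of $z/h$ are $O(\eps^k)$. Centre the ring at any sequence of units, and put $t=\eps j$. Along a subsequence $h\to h_\infty\ge0$, and $z/h$ converges locally uniformly, with two difference quotients, to a bounded solution of
\[
V=\alpha\,\phi*\tilde F(V)-1,\qquad \tilde F(v)=\frac{v_+}{1+h_\infty v_+}.
\]
We call $V$ a \emph{profile}. Let $\Omega=\{V>0\}$, $a=\tilde F'(V)\mathbf 1_\Omega$ and $p=aV'$. Then $p$ is bounded and $V'=\alpha\,\phi*p$. A profile centred at an edge has $V(0)=0$. It also has $p\not\equiv0$, since $V\equiv0$ is not a solution.

On $L^2(\Omega)$ define the bounded form
\[
Q_V(w)=\int_\Omega w^2/a-\alpha\int w\,(\phi*w).
\]
For $w$ in the dense subspace $C_c(\Omega)$, it is the limit of $\eps Q$ at the sampled vector. Every two-dimensional space contains a nonzero vector of zero sum. So by \eqref{eq:Q}, $Q_V$ is not negative definite on any two-dimensional space.

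Let $\chi_m(t)=(1-|t|/m)_+$. The equation for $V'$ gives
\begin{align}
Q_V(\chi_mp)&=\frac\alpha2\iint\phi(s-t)\,p(s)p(t)\big(\chi_m(s)-\chi_m(t)\big)^2\,ds\,dt=O(1/m),\label{eq:cut}\\
Q_V(\chi_m|p|)&=O(1/m)-4\alpha\int(\chi_mp_+)\,\phi*(\chi_mp_-),\label{eq:abs}
\end{align}
where $p_\pm$ are the positive and negative parts of $p$. In particular, if $Q_V\ge0$ then $p$ has one sign.

\emph{Step 3: the edges are not all close together.} We first show that $p$ changes sign at most once. On $L^2(\Omega)$ let $T\xi=\alpha\sqrt a\,\phi*(\sqrt a\,\xi)$. Then $T\succeq0$ and $Q_V(\sqrt a\,\xi)=\langle\xi,(1-T)\xi\rangle$. If $\|T\|\le1$, we are done by \eqref{eq:abs}. Otherwise Step~2 shows that the spectrum above $1$ consists of one simple eigenvalue $\rho$. Its unit eigenfunction $\psi$ is continuous, and it can be taken positive because $T$ has a positive kernel.

Put $\xi=\sqrt a\,V'$ and $\xi_m=\chi_m\xi$. We have
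\[
(1-T)\xi_m(t)=\alpha\sqrt{a(t)}\int\phi(t-s)\big(\chi_m(t)-\chi_m(s)\big)p(s)\,ds,
\]
whose $L^2$ norm is $O(\|\chi_m'\|_2)=O(m^{-1/2})$. Hence $\langle\psi,\xi_m\rangle\to0$. By \eqref{eq:cut}, the component $\xi_m^\perp$ orthogonal to $\psi$ satisfies $\langle\xi_m^\perp,(1-T)\xi_m^\perp\rangle\to0$.

Let $T^\wedge$ be $T\otimes T$ acting on antisymmetric functions, viewed as functions on $\{s<t\}$. Its norm is at most $\rho$. Its kernel is strictly positive, because
\[
\frac{\phi(s-s')\,\phi(t-t')}{\phi(s-t')\,\phi(t-s')}=e^{(t-s)(t'-s')}>1\qquad(s<t,\ s'<t').
\]
For $\Xi_m(s,t)=\psi(s)\xi_m(t)-\xi_m(s)\psi(t)$ we have
\[
\langle\Xi_m,(\rho-T^\wedge)\Xi_m\rangle=\rho\,\langle\xi_m^\perp,(1-T)\xi_m^\perp\rangle\to0 .
\]
The same form is nonnegative at $|\Xi_m|$, so $\langle(\Xi_m)_+,T^\wedge(\Xi_m)_-\rangle\to0$. By Fatou's lemma, $\psi(s)\xi(t)-\xi(s)\psi(t)$ has one sign for $s<t$. Thus $\xi/\psi$ is monotone on $\Omega$, and $p$ changes sign at most once.

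Now let $V$ be centred at an edge. If $p$ has one sign, $V'=\alpha\,\phi*p$ has no zero. If $p$ changes sign at $t_0$, then
\[
\frac{V'(t)}{\phi(t-t_0)}=\alpha\int e^{(t-t_0)(s-t_0)-(s-t_0)^2/2}\,p(s)\,ds
\]
has a nowhere vanishing derivative. In either case $V'$ has at most one zero, and any such zero is simple. So for each fixed $D$, the sequence $z$ eventually has at most one turning point, and hence at most two edges, within $D\sigma$ of the centre. The ring has at least four edges. As this reasoning applies within every subsequence, the diameter of the set of edges divided by $\sigma$ tends to infinity.

\emph{Step 4: every edge is a standing front.} Let $V$ be any profile. By Step~3, after passing to a subsequence, there is a second profile $\tilde V$ centred at an edge whose distance from the centre of $V$, divided by $\sigma$, diverges. By \eqref{eq:abs}, the functions $\tilde w_m=\chi_m|\tilde p|/\int\chi_m|\tilde p|$ have integral $1$ and $\limsup_mQ_{\tilde V}(\tilde w_m)\le0$. By density we may replace them with functions in $C_c(\tilde\Omega)$ having the same two properties.

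Given $w\in C_c(\Omega)$, sample it near the first centre. Near the second centre, subtract the multiple of the sampled $\tilde w_m$ that makes the total sum zero. The cross term vanishes in the limit, so \eqref{eq:Q} gives
\[
Q_V(w)+\Big(\int w\Big)^2Q_{\tilde V}(\tilde w_m)\ge0 .
\]
Hence $Q_V\ge0$, and every profile is monotone.

A profile centred at an edge therefore has $V'\ne0$ everywhere. Say $V'>0$. Then $V(-\infty)<0$, and $v=V(+\infty)>0$ satisfies $v+1=\alpha\tilde F(v)$. Since $\phi$ is even and $p=(\tilde F(V))'$, symmetrisation gives $\int p\,(\phi*\tilde F(V))=\tilde F(v)^2/2$. Multiplying the equation for $V$ by $p$ and integrating now gives
\[
\int_0^v\tilde F=\frac\alpha2\tilde F(v)^2 .
\]
If $h_\infty=0$, this forces $\alpha=1$, which is false. So $h_\infty>0$, and $h_\infty v$ solves \eqref{eq:xstar}. It follows that $h_\infty v=x_*$ and $h_\infty=h_*$. This proves (a).

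Two uniform statements follow.
\begin{enumerate}[label=(\roman*)]
\item For each $D$ there is a $c_D>0$ such that, eventually, within $D\sigma$ of each edge the increments of $z$ have one sign and size at least $c_D\eps$. In particular, the length of every item divided by $\sigma$ diverges.
\item For each $\eta>0$ there is a $D$ such that, eventually, $|z_j-x_*|<\eta$ at every active unit farther than $D\sigma$ from all edges.
\end{enumerate}
A failure of (i) would give an edge profile whose derivative vanishes somewhere. A failure of (ii) would give a monotone profile $V\ge0$ with $h_*V(0)\ne x_*$. The limits of $h_*V$ at $\pm\infty$ are positive roots of $x=\alpha F(x)-h_*$. There are two such roots, the larger being $x_*$. At the smaller one $\alpha F'>1$, and a slowly varying test function would contradict $Q_V\ge0$. So $h_*V\equiv x_*$, which proves (ii). Statement (b) follows from (i) and (ii).

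\emph{Step 5: stability limits the interaction between the two sides of an item.} Now write $p_j=y_{j+1}-y_j=O(\eps)$ for the increment on the bond $(j,j+1)$. Then $z_{j+1}-z_j=(Ep)_j$. Each bond with $p_j\ne0$ touches exactly one item, and we assign it to that item.

Fix $q$ with $\alpha F'(x_*)<q<1$. By (ii), $|p_j|\le(q/\alpha)(E|p|)_j$ on the interval $B$ of bonds of an item that lie farther than $D\sigma$ from its edges, for a fixed $D$. Since $\sum_{j\in B,\,i\notin B}E_{ij}\le C\sigma$, summing gives $\sum_B|p_j|\le q\sum_B|p_j|+C$. The total variation of $y$ over each item therefore lies between $c$ and $C$.

Take any item $I$ and another item $J$. Set $\zeta_j=\sgn p_j$ on the bonds of $I$, $\zeta_j=-\kappa\sgn p_j$ on those of $J$, and $\zeta_j=0$ elsewhere. Let $w_j=\zeta_jp_j$, except that $w_j=0$ on the four edges. Then $w$ is supported on $\A$. Choose $\kappa$ so that $\sum_jw_j=0$. By the bound on the variation, $\kappa=O(1)$.

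On a bond with both ends active, $(Ep)_j=(g'(y_j)+O(\eps))\,p_j$. Also $\sum_jw_j^2=O(\eps)$, and each of the four omitted entries contributes $O(\eps^2)$. Hence
\[
0\le Q(w)=\frac12\sum_{i,j}E_{ij}\,p_ip_j(\zeta_i-\zeta_j)^2+O(\eps^2)=\Pi_+-\Pi_-+O(\eps^2).
\]
Here $\Pi_+$ and $\Pi_-$ are the absolute contributions of the pairs with $p_ip_j>0$ and $p_ip_j<0$, respectively.

We claim that $\Pi_+\le o(1)\,\Pi_-$. A pair contributes to $\Pi_+$ only if its bonds belong to different items. Name them so that a shortest arc runs from $i$ to $j$ in the direction of increasing index. If both increments are positive, let $Z$ be the last $\lfloor\sigma\rfloor$ bonds of the item of $i$. If both are negative, let $Z$ be the first $\lfloor\sigma\rfloor$ bonds of the item of $j$.

By (i), the set $Z$ lies on the arc, its increments have the opposite sign, and $\sum_Z|p_k|\ge c$. Moreover $\eps d_{ik}$ and $\eps d_{kj}$ diverge uniformly for $k\in Z$. For such $k$,
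\[
E_{ij}=e_0^{-1}E_{ik}E_{kj}\,e^{-\eps^2d_{ik}d_{kj}}=o(\sigma)\,E_{ik}E_{kj}.
\]
Therefore
\[
E_{ij}\,p_ip_j(\zeta_i-\zeta_j)^2\le o(\sigma)\sum_{k:\,p_ip_k<0}E_{ik}E_{kj}\,|p_ip_kp_j|\,\big[(\zeta_i-\zeta_k)^2+(\zeta_k-\zeta_j)^2\big].
\]
Summing over $i$ and $j$ and using $E|p|=O(\eps)$ proves the claim. It follows that $\Pi_-=O(\eps^2)$. In particular, summing over the bonds of $I$,
\begin{equation}\label{eq:sides}
\sum_{p_i>0>p_j}E_{ij}\,|p_ip_j|\le C\eps^2 .
\end{equation}

\emph{Step 6: the top of an item is nearly saturated.} Let $z^+=x_*+o(1)$ be the larger positive root of $z=\alpha f(z)-h$. Evaluating \eqref{eq:z} at the maximum of $z$ gives $z\le z^+$. Put $b=f(z^+)-y$ and $G=z^+-z$. Then $G=Eb>0$ and $cG\le b\le CG$, so \eqref{eq:harnack} holds with $\theta=0$.

Let $G_{\min}$ be the minimum of $G$ over $I$, attained at $j_0$. By (i) and (ii), $G_{\min}\to0$. By \eqref{eq:harnack}, all units within any fixed multiple of $\sigma$ from $j_0$ eventually belong to $I$ and satisfy $\alpha b_j\le qG_j$.

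Fix $\eta>0$ with $(1+\eta)q<1$. Suppose that $G\le(1+\eta)G_{\min}$ throughout $[j_0,j_0+2D\sigma]$. At the midpoint of this interval, $G=Eb$ and \eqref{eq:harnack} give
\[
G_{\min}\le(1+\eta)q\,G_{\min}+C\,G_{\min}\sum_{d\ge D\sigma-1}e_d\,C^{\eps d}.
\]
This is false for a large fixed $D$. So $y$ falls by at least $cG_{\min}$ within $2D\sigma$ to the right of $j_0$. The same holds to the left. The sum in \eqref{eq:sides} is therefore at least $c\eps G_{\min}^2$, and
\begin{equation}\label{eq:top}
G_{\min}^2\le C\eps .
\end{equation}

\emph{Step 7: a nearly saturated item is long.} Write $I=\{l,\dots,r\}$ and fix $\nu>\mu$. Since $\alpha F'(x_*)e^{\nu^2/2}>1$, we can fix $D$ such that eventually
\[
f'(z^+)\sum_{|d|\le D\sigma}e_{|d|}\,e^{\nu\eps d}>1 .
\]
Let $\omega_j=e^{-\nu\eps(j-l)}+e^{-\nu\eps(r-j)}$. By concavity, $b_j\ge f'(z^+)G_j$ on $I$. Together with $G=Eb$, this shows that the minimum of $G/\omega$ over $I$ cannot be attained farther than $D\sigma$ from both ends. Within $D\sigma$ of an end we have $G\ge c$ by \eqref{eq:harnack}, since $G\ge z^+$ at inactive units.

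Thus $G\ge c\,\omega$ on $I$, and $G_{\min}\ge c\,e^{-\nu\eps(r-l)/2}$. By \eqref{eq:top}, $r-l\ge\sigma(\ln\sigma-C)/\nu$. As $\nu>\mu$ was arbitrary, (c) follows. \qed

\subsection*{Proposition~\ref{prop:exist}}

\emph{Step 1: the front.} By the case of bounded widths, every $\sigma$ admits a stable state with at least two items, for some $\beta$ and some $N\ge\sigma\ln\sigma$. Step~4 of the previous proof therefore supplies a function $U_*=h_*V$ with
\[
U_*=\alpha\,\phi*F(U_*)-h_*,\qquad U_*(0)=0,\qquad U_*'>0,\qquad U_*(+\infty)=x_* .
\]
Put $a_*=F'(U_*)$ and $p_*=a_*U_*'$. Then $U_*'=\alpha\,\phi*p_*$ and $\int p_*=y_*$. Suppose that bounded continuous functions $v,r$ and a number $k$ satisfy
\begin{equation}\label{eq:linfront}
v-\alpha\,\phi*(a_*v)+k=r .
\end{equation}
Multiplying by $p_*$ and integrating gives
\begin{equation}\label{eq:solv}
k\,y_*=\int r\,p_* .
\end{equation}

If $r=0$, then $k=0$ and $v$ is a multiple of $U_*'$. To prove the second claim, choose $D$ with $\alpha a_*\le q<1$ on $[D,\infty)$, and choose $\kappa$ so that $\zeta=\kappa U_*'-v$ has minimum zero on $[0,D]$. We have $\zeta=\alpha\,\phi*(a_*\zeta)$, and $a_*$ vanishes on $(-\infty,0)$. A negative value of $m=\inf_{[0,\infty)}\zeta$ would give $m\ge qm$, which is impossible. So $\zeta\ge0$ on $[0,\infty)$, and its zero forces $\zeta\equiv0$.

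\emph{Step 2: continuous bumps.} In Steps 2 and 3, limits are taken as $\ell\to\infty$ and $\beta\to0$. Let $U^0(t)=U_*(\ell-|t|)$ and $a=F'(U^0)$. For bounded continuous even $v$ and real $k$, with the supremum norm, define
\[
\mathcal L(v,k)=\big(v-\alpha\,\phi*(av)+k,\ v(\ell)\big).
\]
Since $a$ has compact support, $\mathcal L$ is the identity plus a compact operator.

It has a uniformly bounded inverse for large $\ell$. Otherwise there would be pairs of norm one with $\mathcal L(v,k)\to0$ and $\ell\to\infty$. By the Arzel\`a--Ascoli theorem applied to the convolution term, $(v(\ell-\cdot),k)$ converges locally, along a subsequence, to a solution of \eqref{eq:linfront} with $r=0$ whose first component vanishes at $0$. By Step~1 this limit is zero. Away from $\pm\ell$ we have $\alpha a\le q$, so $\|v\|\le q\|v\|+o(1)$, a contradiction.

Now let
\[
\mathcal N(U,h)=\big(U-\alpha\,\phi*f(U)+h,\ U(\ell)\big).
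\]
By dominated convergence, $\mathcal N(U^0,h_*)\to0$. Consider a ball of small radius $\eta$ about $(U^0,h_*)$. Secant slopes of $f$ between functions in the ball are bounded. They differ from $a$ by $O(\eta+\beta)$ outside the set $\{|U^0|\le\eta\}$, which has measure $O(\eta)$. So $\mathcal N-\mathcal L$ has Lipschitz constant $O(\eta+\beta)$ on the ball.

For a small fixed $\eta$, the contraction principle gives a unique zero $(U_\ell,h_\ell)$ of $\mathcal N$ in the ball, at distance $o(1)$ from its centre. The equation then gives $U_\ell(\ell-\cdot)\to U_*$ locally in $C^1$, and uniform bounds on the derivatives of $U_\ell$. Hence $U_\ell$ is positive exactly on $(-\ell,\ell)$, and
\begin{equation}\label{eq:sign}
|U_\ell(t)|\ge c\min\big(1,\big||t|-\ell\big|\big),\qquad M_\ell:=\int f(U_\ell)=(2y_*+o(1))\,\ell .
\end{equation}
From now on $a=f'(U_\ell)$. This changes $\mathcal L$ by $o(1)$ in norm, so its inverse remains bounded.

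\emph{Step 3: dependence on the width.} For $\ell'$ near $\ell$, the pair $(U_{\ell'},h_{\ell'})$ lies in the same ball, and $\mathcal N$ maps it to $(0,O(|\ell'-\ell|))$. So $(U_\ell,h_\ell)$ is Lipschitz in $\ell$. Its difference quotients are equicontinuous, and each of their local limits solves
\[
\mathcal L(v,k)=\big(0,-U_\ell'(\ell)\big).
\]
The solution is unique, so $v=\partial_\ell U_\ell$ and $k=dh_\ell/d\ell$ exist and are bounded. By Step~1,
\begin{equation}\label{eq:shift}
\partial_\ell U_\ell(s)\big|_{s=\ell-t}\to U_*'(t)\qquad\text{locally uniformly in }t .
\end{equation}

Fix $\nu\in(0,\mu)$. Choose $q$ with $e^{-\mu^2/2}<q<e^{-\nu^2/2}$, and $D$ such that $\alpha a\le q$ for $|t|\le\ell-D$. Let $\omega(t)=e^{-\nu\ell}\cosh\nu t+|k|$ and $m=\sup|v|/\omega$. We have $\phi*\omega\le e^{\nu^2/2}\omega$, and $|v|\le C\omega$ for $\ell-D\le|t|\le\ell$. The equation for $v$ thus gives $m\le qe^{\nu^2/2}m+C$, so $m\le C$. The same argument applies to $U_\ell'$, with $k$ replaced by $0$. Hence
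\begin{equation}\label{eq:decay}
|v(t)|\le C\big(e^{-\nu(\ell-|t|)}+|k|\big),\qquad |U_\ell'(t)|\le Ce^{-\nu(\ell-|t|)} .
\end{equation}

Multiply the equation for $v$ by $p=aU_\ell'$, integrate over $t<0$, and use $U_\ell'=\alpha\,\phi*p$. The terms in which both variables are negative cancel, leaving
\[
k\,f(U_\ell(0))=\alpha\iint_{t<0<s}\phi(t-s)\big[p(t)\,(av)(s)-(av)(t)\,p(s)\big]\,ds\,dt .
\]
By \eqref{eq:decay}, the right side is at most $Ce^{-\nu\ell}(e^{-\nu\ell}+|k|)$ in absolute value, while $f(U_\ell(0))\to y_*$. Combining this with \eqref{eq:shift} and \eqref{eq:decay} gives
\begin{equation}\label{eq:rates}
\Big|\frac{dh_\ell}{d\ell}\Big|\le Ce^{-2\nu\ell},\qquad \frac{dM_\ell}{d\ell}=\int av\to2y_* .
\end{equation}

\emph{Step 4: sampling one bump.} Let $\vartheta\in[0.5,0.96]$ and
\[
\ell=\ell(n,\vartheta):=\Big(\frac{n-1}{2}+\vartheta\Big)\eps .
\]
Take the lattice $\{t_j\}$ of spacing $\eps$ that is symmetric about $0$ and has $n$ points in $(-\ell,\ell)$. In this step we use the weights $E_{ij}=\alpha\eps\,\phi(t_i-t_j)$.

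Let $G$ be smooth on $[-\ell,\ell]$ and vanish at both ends. Apply the midpoint rule with its first correction on $[-n\eps/2,n\eps/2]$, and Taylor's formula on the two remaining pieces. Summing over the $n$ interior points, we get
\begin{equation}\label{eq:EM}
\eps\sum_jG(t_j)=\int_{-\ell}^{\ell}G+\frac{\eps^2}{2}B_2(\vartheta)\big[G'(\ell)-G'(-\ell)\big]+O\big(\eps^3(\|G''\|_\infty+\|G'''\|_1)\big),
\end{equation}
where $B_2(\vartheta)=(\vartheta-\frac12)^2-\frac1{12}$. With $G(s)=\phi(t-s)f(U_\ell(s))$ this gives, uniformly in $t$,
\begin{gather*}
\alpha\eps\sum_j\phi(t-t_j)f(U_\ell(t_j))=U_\ell(t)+h_\ell-\eps^2B_2(\vartheta)\,r(t)+O(\eps^3),\\
r(t)=\tfrac\alpha2f'(0^+)\,|U_\ell'(\ell)|\,\big[\phi(t-\ell)+\phi(t+\ell)\big].
\end{gather*}

Let $(\hat v,\hat k)=\mathcal L^{-1}(r,0)$. Then $\hat v$, $\hat v'$ and $\hat k$ are bounded. Passing to the limit near $t=\ell$ and using \eqref{eq:solv},
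\[
\hat k\to k_*:=\frac{\alpha U_*'(0)}{2y_*}\int\phi\,p_*=\frac{U_*'(0)^2}{2y_*}>0 .
\]
Define
\[
y_j=f\big(U_\ell(t_j)-\eps^2B_2(\vartheta)\,\hat v(t_j)\big).
\]
By \eqref{eq:sign}, $|U_\ell(t_j)|\ge c\eps$. So for small $\eps$ the correction carries no point across threshold, and $y$ is positive exactly at the $n$ interior points. Expand $f$ to first order, and replace the sum involving $a\hat v$ by its integral, which costs $O(\eps)$ before multiplication by $\eps^2$. Using $\hat v-\alpha\,\phi*(a\hat v)-r=-\hat k$, we obtain
\begin{equation}\label{eq:sample}
\begin{aligned}
R_j(y)&=h_\ell-k_*\eps^2B_2(\vartheta)+o(\eps^2)&&\text{on the support},\\
R_j(y)&=h_\ell+U_\ell(t_j)+O(\eps^2)\le h_\ell-c\eps&&\text{off the support}.
\end{aligned}
\end{equation}
By \eqref{eq:EM} we also have $\eps\sum_jy_j=M_\ell+O(\ell\eps^2)$.

\emph{Step 5: choosing the widths.} Now let $\sigma\to\infty$ under the hypotheses of the proposition, so that $\beta\to0$. By \eqref{eq:sign} and continuity, there is an $\bar\ell$ with
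\[
\beta S\sigma M_{\bar\ell}=h_{\bar\ell}=:\bar h,\qquad \bar\ell=(1+o(1))\frac{h_*}{2y_*\beta S\sigma}.
\]
Thus $\bar\ell=O(\ln\sigma)$ and $2\mu\bar\ell\ge(\gamma/b_2-o(1))\ln\sigma$. Since $b_2<\gamma$, we can fix $\nu<\mu$ with $e^{-2\nu\bar\ell}=o(\eps)$. By \eqref{eq:rates}, for $\ell=\bar\ell+O(\eps)$,
\begin{equation}\label{eq:near}
h_\ell=\bar h+o(\eps^2),\qquad M_\ell=M_{\bar\ell}+2y_*(\ell-\bar\ell)+o(\eps).
\end{equation}

As $\bar\vartheta$ ranges over $[\frac58,\frac78]$, the number $2S\sigma\bar\ell+S-2S\bar\vartheta$ covers an interval of length $S/2\ge1$. Choose $\bar\vartheta$ so that this number is an integer. Write it as $n_1+\dots+n_S$, with integers that differ by at most one. Then
\[
\sum_m\ell(n_m,\vartheta)=S\bar\ell+S\eps(\vartheta-\bar\vartheta),\qquad \ell(n_m,\vartheta)=\bar\ell+O(\eps).
\]

Place intervals of $n_1,\dots,n_S$ units on the ring, with gaps longer than $5\sigma\sqrt{\ln\sigma}$, and call their union $\A$. The space needed is $(h_*/y_*+o(1))/\beta$. This is less than $N$, since $h_*/y_*<\alpha$. Let $y^\vartheta$ carry, on interval $m$, the vector of Step~4 for $(n_m,\vartheta)$.

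Since $N\ge c\sigma\ln\sigma$, the ring weights equal $\alpha\eps\,\phi(\eps d)(1+O(\eps^3))$. The weights beyond distance $2.5\,\sigma\sqrt{\ln\sigma}$ sum to $O(\eps^3)$. So \eqref{eq:sample} remains valid on the ring, uniformly in $S$. Put $h(\vartheta)=\bar h-k_*\eps^2B_2(\vartheta)$, which decreases strictly for $\vartheta\ge\frac12$. By \eqref{eq:near},
\begin{gather*}
R(y^\vartheta)=h(\vartheta)+o(\eps^2)\ \text{ on }\A,\qquad R(y^\vartheta)\le\bar h-c\eps\ \text{ off }\A,\\
\beta\sum_jy^\vartheta_j=\bar h+\beta S\big(2y_*(\vartheta-\bar\vartheta)+o(1)\big).
\end{gather*}

\emph{Step 6: applying the comparison lemma.} Let $y^0,y^1,y^2,y^3$ be the vectors for $\vartheta=0.5$, $0.6$, $0.9$ and $0.96$, respectively. Put $h^+=h(0.55)$ and $h^-=h(0.93)$. The four conditions on $R$ in Lemma~\ref{lem:trap} hold by Step~5. The two conditions on the sums hold because $0.6<\frac58\le\bar\vartheta\le\frac78<0.9$ and $\beta S\ge b_1\eps/\ln\sigma$, which is much larger than $\eps^2$.

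It remains to check that $y^0\le y'$ for $y'=y^1$ and $y'=y^3$. Fix $D$ so large that $g'>\alpha$ at the values of all these vectors on units of $\A$ farther than $D\sigma$ from the edges. On the other units of $\A$, \eqref{eq:shift} gives $y'-y^0\ge c\eps-O(\eps^2)>0$. If $y^0-y'$ had a positive maximum, it would therefore occur at a unit $j$ of the first kind. There $R_j(y^0)>R_j(y')$ gives
\[
g(y^0_j)-g(y'_j)<\big(E(y^0-y')\big)_j\le\alpha\,(y^0_j-y'_j),
\]
contradicting $g'>\alpha$. Lemma~\ref{lem:trap} now gives a stable state with active set $\A$. \qed

\subsection*{Theorem~\ref{thm:main}(c) and the rest of (b)}
For a stable state with $S\ge2$ items, Proposition~\ref{prop:shape} gives
\[
h_*+o(1)=\beta Y\ge\beta S\,(y_*-o(1))\,\frac{\sigma\ln\sigma}{\mu},
\]
uniformly in $\beta$ and in $N\ge\sigma\ln\sigma$. This is the upper bound in (c). For the lower bound, apply Proposition~\ref{prop:exist} with $S=\lfloor(\gamma-\delta)/(\beta\sigma\ln\sigma)\rfloor$, $b_2=\gamma-\delta$ and $b_1=b_2/2$.

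Finally take $\delta=\gamma/2$, and assume $\sigma_0\ge2$. For $\sigma\ge\sigma_0$ we have $\sigma\ln\sigma\le\Lambda\le C\sigma\ln\sigma$, so (c) gives the upper bound in (b). If $k_1\le\gamma/4$ and $k_1/(\beta\Lambda)\ge1$, the floor in (c) is at least $2$ and at least $\lfloor k_1/(\beta\Lambda)\rfloor$. This gives the lower bound in (b) for $K\ge\max(1,\alpha)$. The widths $\sigma\le\sigma_0$ were treated above. \qed

\end{document}
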